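# A Computational Threshold for Global Posterior Collapse in Linear-Decoder Dirichlet β-VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Doutsas and Figliuzzi derived a spectral threshold $\beta_c$ above which posterior collapse is a local minimum in symmetric Dirichlet β-VAEs with linear Gaussian decoders. We show that, unless P = NP, no efficient criterion can do the same for global optimality. Fix any number $K\ge3$ of components and any prior concentration $a>0$, and leave the encoder unrestricted. Below $\beta_c$, some model always beats collapse. Deciding whether one does is NP-hard at every fixed ratio $\beta/\beta_c\in(1,\rho_\star)$, where $\rho_\star>1$ depends only on the prior and is at least $(K-1)/8$. It follows that $\beta_c$ approximates the global collapse threshold with the best ratio achievable in polynomial time, up to an additive constant depending only on $a$. For large $K$ and sufficiently dense priors, hardness just above $\beta_c$ persists even if collapse is either optimal or beaten by nearly the largest possible margin. These are worst-case results over datasets of growing dimension.

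## 1 Introduction

The β-VAE objective trades reconstruction error against a KL penalty (Higgins et al., 2017). When the penalty is too strong, the best encoder ignores its input and returns the prior. For linear Gaussian VAEs this failure is completely predictable: collapse is globally optimal exactly when $\beta\ge\lambda_{\max}(\Sigma)/\sigma^2$, where $\Sigma$ is the data covariance and $\sigma^2$ the decoder variance (Lucas et al., 2019; Wang and Ziyin, 2022).

For Dirichlet latents, the available theory is local. With prior $\mathrm{Dir}(a\mathbf 1)$ on $K$ components and a linear Gaussian decoder, Doutsas and Figliuzzi (2026a) prove that collapse changes from a saddle to a local minimum at

$$\beta_c=\frac{\lambda_{\max}(\Sigma)}{\sigma^2}\,g,\qquad g=\frac{Ka+1}{Ka^2\psi_1(a)},\tag{1}$$

where $\psi_1$ is the trigamma function. They recommend computing $\beta/\beta_c$ before training, and list the absence of a global statement as a limitation. Their extension to other latent families and likelihoods is also local (Doutsas and Figliuzzi, 2026b). One might hope to obtain a global criterion from higher moments, a convex relaxation, or a better optimizer.

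Related fields suggest obstacles. In the information bottleneck, the onset of learning is governed by a conspicuous subset of the data (Wu et al., 2019). The largest mean shift produced by a subset is the subject of resilience in robust statistics (Steinhardt et al., 2018), and spectral certificates of resilience are hard to improve under the Small-Set Expansion Hypothesis (Hopkins and Li, 2019). In the hard-core model, a stability threshold is exactly where approximate counting becomes hard (Sly, 2010). We know of no comparable result for posterior collapse.

This paper shows that $\beta_c$ is such a threshold. Our main result is that deciding whether any model beats collapse is NP-hard throughout the window

$$1<\frac{\beta}{\beta_c}<\rho_\star:=\sup_{\gamma\ne a\mathbf 1}\frac{a^2\psi_1(a)\,\|Km(\gamma)-\mathbf 1\|^2}{2\,\mathrm{KL}(\mathrm{Dir}(\gamma)\,\|\,\mathrm{Dir}(a\mathbf 1))},\tag{2}$$

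where $m(\gamma)$ is the mean of $\mathrm{Dir}(\gamma)$. The window is nonempty for all $K\ge3$ and $a>0$. Its left endpoint is exact, and its right endpoint is within $(a+2)\psi_1(a)$ of the point where the problem becomes trivial again. The only complexity-theoretic input is the PCP theorem.

## 2 A computational threshold for Dirichlet β-VAEs

**Problem setup.** A dataset is a list $y_1,\dots,y_N\in\mathbb Q^D$, with repetitions allowed, and $Y$ is a uniform draw from it. We center the data and assume $\lambda:=\lambda_{\max}(\Sigma)>0$. An encoder is any map $y\mapsto\gamma(y)\in\mathbb R_{>0}^K$. Write

$$s=\sum_k\gamma_k,\qquad m=\gamma/s,\qquad \eta=Km-\mathbf 1,\qquad \kappa(\gamma)=\mathrm{KL}(\mathrm{Dir}(\gamma)\,\|\,\mathrm{Dir}(a\mathbf 1)).$$

With $z\mid Y\sim\mathrm{Dir}(\gamma(Y))$, the objective is

$$\mathcal L_\beta=\frac{\mathbb E\|Y-Wz-b\|^2}{2\sigma^2}+\beta R,\qquad R=\mathbb E\,\kappa(\gamma(Y)).$$

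In hardness statements, the input is the dataset. The quantities $K$, $a$, $\sigma^2$ and $\rho=\beta/\beta_c$ are fixed constants, and all reductions are deterministic.

**Global collapse.** The best collapsed models have $R=0$ and a decoder that is constant on the simplex. Their loss is $\mathcal L_{\rm coll}=\operatorname{tr}\Sigma/(2\sigma^2)$. Define the normalized gain and the global threshold by

$$\mathcal G(\beta)=\frac{2\sigma^2}{(K-1)\lambda}\big(\mathcal L_{\rm coll}-\inf\mathcal L_\beta\big),\qquad \beta_g=\inf\{\beta:\mathcal G(\beta)=0\}.$$

We have $0\le\mathcal G\le1$, since no model reconstructs better than PCA of rank $K-1$. Collapse is *strictly optimal* if every model with $R>0$ has loss greater than $\mathcal L_{\rm coll}$. This holds whenever $\beta>\beta_g$.

**Theorem 1 (Computational collapse threshold).** *Let $K\ge3$, $a>0$ and $\beta=\rho\beta_c$. Then $\rho_\star>1$ and $(K-1)/8\le\rho_\star\le Ka\psi_1(a)$. Moreover,*

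1. *if $\rho<1$, then $\mathcal G(\beta)>0$ for every dataset;*
2. *if $1<\rho<\rho_\star$, there is $c=c(K,a,\rho)>0$ such that it is NP-hard to distinguish datasets with $\mathcal G(\beta)\ge c$ from datasets on which collapse is strictly optimal;*
3. *if $\rho>\rho_\star+(a+2)\psi_1(a)$, collapse is strictly optimal for every dataset.*

*Proof sketch.* Part 1 is Theorem 2(1) of Doutsas and Figliuzzi (2026a). For part 2, we turn a 3-CNF formula into a dataset. If the formula is satisfiable, some rare subsets carry almost all the variance in their own directions. Giving these subsets a posterior that nearly attains (2) beats collapse. If the formula is far from satisfiable, no subset of any size carries much variance. Only small deviations from the prior are then useful, and the local analysis becomes globally accurate. Part 3 follows by eliminating the decoder. Full proofs are in Appendix A. □

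For example, take $K=3$, $a=1$ and $\gamma=(4,1,1)$. Then $\|\eta\|^2=3/2$ and $\kappa=\log10-27/20$, so $\rho_\star>1.29$. For $K=50$, we have $\rho_\star>6$ for every $a$.

Say that $\widehat\beta$ approximates $\beta_g$ with ratio $F$ if $\widehat\beta\le\beta_g\le F\widehat\beta$.

**Corollary 1 (Near-optimality of the spectral formula).** *Let $K\ge3$ and $a>0$. The value $\beta_c$ approximates $\beta_g$ with ratio $\rho_\star+(a+2)\psi_1(a)$. Achieving any fixed ratio below $\rho_\star$ is NP-hard.*

For $a=1$, both ratios are of order $K$ and they differ by less than $5$.

The margin $c$ in Theorem 1 does not depend on $N$ or $D$, but it can be small. The next result shows that hardness is not confined to small margins.

**Theorem 2 (All-or-nothing hardness).** *Let $0<\varepsilon<1$ and $\beta=\rho\beta_c$, with $1<\rho\le(\varepsilon/16)^3(K-1)$. Suppose that either*

1. *$a$ is sufficiently large in terms of $K,\rho,\varepsilon$; or*
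2. *$K$ is sufficiently large in terms of $a,\varepsilon$, and $\rho\ge100\,a\psi_1(a)K/\log K$.*

*Then it is NP-hard to distinguish datasets with $\mathcal G(\beta)\ge1-\varepsilon$ from datasets on which collapse is strictly optimal.*

*Proof sketch.* We give the rare subsets total probability of order $1/(Ka)$ and encode each near its own vertex of the simplex. They then dominate the latent covariance in all $K-1$ tangent directions, at a KL cost that does not grow with $K$. □

Table 1: Deciding whether some model beats collapse, at a fixed ratio $\rho=\beta/\beta_c$. Each model uses its own $\beta_c$.

| Range | Gaussian linear β-VAE | Dirichlet β-VAE, $K\ge3$ |
|---|---|---|
| $\rho<1$ | Always yes | Always yes |
| $1<\rho<\rho_\star$ | Always no | NP-hard |
| $\rho>\rho_\star+(a+2)\psi_1(a)$ | Always no | Always no |

## 3 Hard datasets

### 3.1 Datasets without prominent subsets

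The link between collapse and combinatorial optimization is the *prominence* $\omega$ of a dataset, defined by

$$\omega^2=\max_{\emptyset\ne A\subseteq[N]}\frac{\|\mathbb E[Y\mathbf 1_A]\|^2}{\lambda\,\mathbb P(A)}\in(0,1].$$

It is small when every subset falls well short of the Cauchy–Schwarz bound.

**Proposition 1 (From local to global collapse).** *Let $K\ge2$ and $a>0$.*

*(i) Every dataset satisfies*

$$\frac{\beta_g}{\beta_c}\le a\psi_1(a)\Big[\big(1+(2K\omega^2)^{1/3}\big)^3+\frac2a+\sqrt{\frac2a}\Big].\tag{3}$$

*(ii) For every $\varepsilon>0$ there is $\omega_0(K,a,\varepsilon)>0$ such that $\omega\le\omega_0$ implies $\beta_g\le(1+\varepsilon)\beta_c$.*

*Proof sketch.* Split the deviation of the posterior mean into a small part and a remainder. The small part is controlled by the KL curvature. The remainder is a bounded superposition of indicator functions, so its correlation with the data is controlled by $\omega$. A separate estimate limits what the encoder gains by shrinking its variance. □

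### 3.2 Hiding prominent subsets

By the PCP theorem (Arora et al., 1998), there is $c_0\in(0,1)$ for which the following problem is NP-hard. Given a 3-CNF formula with three distinct variables per clause, decide whether it is satisfiable or *far from satisfiable*, meaning that every assignment violates at least a fraction $c_0$ of the clauses.

**Theorem 3 (Hardness of prominence).** *Fix integers $K,L\ge1$. There is a number $\pi_L\in[\frac12L4^{-L},\,2L4^{-L}]$, depending only on $L$, and a polynomial-time map from formulas to centered datasets, such that:*

*(i) if the formula is far from satisfiable, then $\omega^2\le20/L$;*

*(ii) if it is satisfiable, there are disjoint subsets $A_1,\dots,A_K$ of probability $\pi_L/K$, each cut out by a halfspace, whose vectors $\mu_k=\mathbb E[Y\mathbf 1_{A_k}]$ are orthogonal and satisfy*

$$\|\mu_k\|^2\ge\frac L{L+1}\,\lambda\,\mathbb P(A_k).$$

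*Proof sketch.* We encode the formula as a subspace of block vectors. A satisfying assignment gives a vector with one nonzero entry per block. If the formula is far from satisfiable, tensoring forces every vector to have most of its norm in well-spread blocks. We probe a block with random bits whose density is drawn from $L$ geometric levels. A single coordinate is then close to the indicator of one rare event, whereas a spread combination divides its variance among $L$ magnitudes. □

Encoding constraints in a subspace, and then separating basis vectors from spread vectors, is the method of Guruswami et al. (2012) and Briët et al. (2015). The soundness argument of the latter concerns vectors that occupy a constant fraction of the blocks. Exact optimality of collapse requires control of subsets of every size, which we obtain from a different amplification argument (Lemma 4). Tensoring has been used for other sparsity problems in subspaces (Bhattiprolu et al., 2025). Spreading a vector over many magnitudes is the known way to separate eigenvalues from subset discrepancies (Bilu and Linial, 2006).

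Theorem 3 also implies that the QP-Ratio problem is NP-hard to approximate within any constant (Appendix A.6). Bhaskara et al. (2012) ruled out an approximation scheme for it, and needed stronger assumptions to rule out every constant.

## 4 Limitations

The hard datasets are artificial and have growing dimension. Our results therefore do not contradict the observed accuracy of $\beta_c$ on hyperspectral and image data. The gain $\mathcal G$ is measured against rank-$(K-1)$ PCA, which captures only a small share of the total variance of these datasets.

We assume a symmetric prior, an unconstrained linear decoder and a fixed noise variance. Theorem 1 does not cover $K=2$, the point $\rho=1$, or the interval $[\rho_\star,\rho_\star+(a+2)\psi_1(a)]$. Theorem 2 needs large $K$, and its constants are not optimized.

## 5 Conclusion

For linear-decoder Dirichlet β-VAEs with $K\ge3$, the point where collapse becomes locally stable is also the point where deciding its global optimality becomes NP-hard. Unless P = NP, an efficient global criterion must make assumptions on the data. Without them, the spectral formula has nearly the best possible approximation ratio.

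## References

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.

A. Bhaskara, M. Charikar, R. Manokaran, and A. Vijayaraghavan. On quadratic programming with a ratio objective. *ICALP*, 2012. arXiv:1101.1710.

V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. *FOCS*, 2025.

Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006.

J. A. Bondy. Induced subsets. *Journal of Combinatorial Theory B*, 1972.

J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *FOCS*, 2015. arXiv:1412.4413.

D. Doutsas and B. Figliuzzi. A critical β-scale for posterior collapse in Dirichlet β-VAEs. *NeurIPS*, 2026a.

D. Doutsas and B. Figliuzzi. Beyond Gaussian and Dirichlet β-VAEs: Critical thresholds for the local stability of posterior collapse. arXiv:2612.25602, 2026b.

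V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *SODA*, 2012.

I. Higgins et al. β-VAE: Learning basic visual concepts with a constrained variational framework. *ICLR*, 2017.

S. B. Hopkins and J. Li. How hard is robust mean estimation? *COLT*, 2019.

J. Lucas, G. Tucker, R. Grosse, and M. Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. *NeurIPS*, 2019.

A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

J. Steinhardt, M. Charikar, and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

Z. Wang and L. Ziyin. Posterior collapse of a linear latent variable model. *NeurIPS*, 2022.

T. Wu, I. Fischer, I. L. Chuang, and M. Tegmark. Learnability for the information bottleneck. *UAI*, 2019. arXiv:1907.07331.

## A Proofs of the theoretical results

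### A.1 Dirichlet preliminaries

Let $\mathcal T=\mathbf 1^\perp$, with orthogonal projector $P$. Put $h(t)=t-1-\log t$ and $r=Ka/s$, and define

$$H=\sum_kh(Km_k)=-\sum_k\log(Km_k),\qquad J=\sum_kh(a/\gamma_k)-h(r).$$

For $x>-1$,

$$h(1+x)=\int_0^x\frac{t}{1+t}\,dt\ge\frac{x^2}{2(1+|x|)}.\tag{4}$$

**Lemma 1 (Global bounds on the Dirichlet KL).** *The function $t\psi_1(t)$ decreases strictly to $1$. The function $\kappa$ is nondecreasing along rays from $a\mathbf 1$. For every $\gamma$,*

$$J\ge0,\qquad 2\kappa\ge2aH+J,\qquad (K-1)h(r)\le J+H.$$

*Proof.* For a smooth $f$ on $(0,\infty)$, set

$$F_f(\gamma)=\sum_kf(\gamma_k)-f(s),\qquad D_f=F_f(a\mathbf 1)-F_f(\gamma)-\langle\nabla F_f(\gamma),a\mathbf 1-\gamma\rangle.$$

If $tf''(t)$ is nonnegative and nonincreasing, Cauchy–Schwarz gives

$$\sum_kf''(\gamma_k)v_k^2\ge sf''(s)\sum_k\frac{v_k^2}{\gamma_k}\ge f''(s)\Big(\sum_kv_k\Big)^2.$$

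Then $F_f$ is convex and $D_f\ge0$.

The choices $f=\log\Gamma$, $f=t\log t$ and $f=-\log t$ give $D_f=\kappa$, $aH$ and $J$, respectively. In particular $J\ge0$. For $f=\log\Gamma(t)-t\log t+\frac12\log t$, the representation $\psi_1(t)=\int_0^\infty ue^{-tu}(1-e^{-u})^{-1}du$ yields

$$tf''(t)=t\psi_1(t)-1-\frac1{2t}=\int_0^\infty e^{-w}\Big(\frac w{2t}\coth\frac w{2t}-1\Big)dw.$$

The right side is nonnegative and decreases to zero. This proves the first claim, and also $\kappa-aH-J/2=D_f\ge0$.

By the first claim, $F_{\log\Gamma}$ is convex. Differentiating $\kappa=D_{\log\Gamma}$ gives

$$\nabla\kappa(\gamma)=\big[\operatorname{Diag}(\psi_1(\gamma_k))-\psi_1(s)\mathbf 1\mathbf 1^\top\big](\gamma-a\mathbf 1).\tag{5}$$

The matrix in brackets is $\nabla^2F_{\log\Gamma}\succeq0$, which proves monotonicity along rays.

Finally, $a/\gamma_k=r/(Km_k)$ and $\sum_k1/(Km_k)\ge K$. Hence $\sum_kh(a/\gamma_k)\ge Kh(r)-H$, which is the last inequality. □

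**Lemma 2 (Size of the window).** *For $t>0$, the parameter $\gamma=a\mathbf 1+tKa\,e_1$ satisfies*

$$\|\eta\|^2=\Big(\frac t{1+t}\Big)^2K(K-1),\qquad \kappa\le tKa^2\psi_1(a).\tag{6}$$

*Moreover, $(K-1)/8\le\rho_\star\le Ka\psi_1(a)$, and $\rho_\star>1$ when $K\ge3$.*

*Proof.* Here $\eta=\frac t{1+t}(Ke_1-\mathbf 1)$. By (5), $\kappa\le\int_0^{tKa}w\,\psi_1(a+w)\,dw$, and the integrand is at most $a\psi_1(a)$ by Lemma 1. This proves (6). Taking $t=1$ gives the lower bound on $\rho_\star$.

For any $\gamma$ we have $|\eta_k|\le K-1$. Thus (4) gives $\kappa\ge aH\ge a\|\eta\|^2/(2K)$, which is the upper bound.

Now take $\gamma=a\mathbf 1+tv$ with $v=Ke_1-\mathbf 1$. Then $\eta=tv/a$, and (5) gives

$$\kappa=\tfrac12\psi_1(a)t^2\|v\|^2+\tfrac13\psi_1'(a)t^3\sum_kv_k^3+O(t^4).$$

For $K\ge3$ and $t>0$, the cubic term is negative. The ratio in (2) therefore exceeds $1$ for small $t$. □

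### A.2 The decoder-profiled gain

Set $\bar a=a+1/K$, so that $g=\bar a/(a^2\psi_1(a))$. The whitened latent $\zeta=\sqrt{\bar a}\,(Kz-\mathbf 1)$ lies in $\mathcal T$. Under $\mathrm{Dir}(\gamma)$, it has mean $\sqrt{\bar a}\,\eta$ and covariance

$$S_\gamma=\frac{K(Ka+1)}{s+1}\big(\operatorname{Diag}(m)-mm^\top\big).$$

Traces, inverses and eigenvalues of latent covariances are taken on $\mathcal T$. There $S_\gamma\succ0$ and $S_{a\mathbf 1}=I$.

For a given encoder, define

$$C=\lambda^{-1/2}\,\mathbb E[Y\eta^\top],\qquad S=\mathbb E\,S_{\gamma(Y)},\qquad V=\operatorname{Cov}(\zeta)=S+\bar a\operatorname{Cov}(\eta).$$

Linear regression gives $\min_{W,b}\mathbb E\|Y-Wz-b\|^2=\operatorname{tr}\Sigma-\lambda\Phi$, where $\Phi=\bar a\operatorname{tr}(CV^{-1}C^\top)$. Consequently,

$$\mathcal G(\rho\beta_c)=\sup\frac{\Phi-2\rho gR}{K-1},\qquad \frac{\beta_g}{\beta_c}=\sup_{R>0}\frac{\Phi}{2gR},\tag{7}$$

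with suprema over encoders. In particular, collapse is strictly optimal when $\beta>\beta_g$. We will also use that every scalar random variable $\xi$ satisfies, by Cauchy–Schwarz,

$$\|\mathbb E[Y\xi]\|^2\le\lambda\operatorname{Var}(\xi).\tag{8}$$

**Lemma 3 (Effect of posterior shrinkage).** *Let $\varphi(t)=(1-\sqrt t)_+^2$ and $\mathcal E=\operatorname{tr}\varphi(S)$. Then*

$$\Phi\le\min\Big\{K-1,\ \frac{\bar a\|C\|_F^2}{\lambda_{\min}(S)},\ \bar a\|C\|_F^2+\mathcal E\Big\},\tag{9}$$

$$\mathcal E\le\big(\sqrt{\mathbb EJ}+2\sqrt{\mathbb EH}\big)^2\le2(1+2/a)R.\tag{10}$$

*Moreover, $\lambda_{\min}(S_\gamma)\ge\min(1,r)\min_kKm_k$ for every $\gamma$.*

*Proof.* Put $B=\bar aC^\top C$. By (8), $V\succeq S+B$. Since $\Phi=\operatorname{tr}(V^{-1}B)$, the first two bounds in (9) follow.

For the third, obtain $S_0$ by capping the eigenvalues of $S$ at $1$, and let $V_0=S_0+B\preceq V$. Expanding $\|V_0^{-1/2}S_0^{1/2}-V_0^{1/2}\|_F^2\ge0$ gives $\operatorname{tr}(V_0^{-1}S_0)\ge2\operatorname{tr}S_0^{1/2}-\operatorname{tr}V_0$. Therefore

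$$\Phi\le K-1-\operatorname{tr}(V_0^{-1}S_0)\le\operatorname{tr}B+\operatorname{tr}\big[(I-S_0^{1/2})^2\big]=\bar a\|C\|_F^2+\mathcal E.$$

As a matrix on $\mathbb R^K$, $S_\gamma$ is $\operatorname{Diag}(d)$ minus a positive semidefinite matrix of rank one, where

$$d_k=Km_k\frac{Ka+1}{s+1}\ge Km_k\min(1,r).$$

By interlacing, its $K-1$ nonzero eigenvalues dominate, in order, the $K-1$ smallest $d_k$. This proves the last claim.

We also have $\sqrt{\varphi(d_k)}\le\sqrt{\varphi(r)}+\sqrt{\varphi(Km_k)}$. Moreover $\varphi\le h$, because $h(t)-(1-\sqrt t)^2=2h(\sqrt t)$. Since $\varphi$ is nonincreasing, Minkowski's inequality and Lemma 1 give

$$\sqrt{\operatorname{tr}\varphi(S_\gamma)}\le\sqrt{(K-1)h(r)}+\sqrt H\le\sqrt J+2\sqrt H.$$

The function $\varphi$ is convex, hence so is $\operatorname{tr}\varphi$. Jensen's and Minkowski's inequalities now give the first bound in (10). By Cauchy–Schwarz, that bound is at most $(1+2/a)(\mathbb EJ+2a\,\mathbb EH)$, and Lemma 1 finishes the proof. □

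### A.3 Proof of Proposition 1

For $\delta\ge0$, let $\eta^\delta$ be $\eta$ with each coordinate clipped to $[-\delta,\delta]$. Then

$$\eta_k-\eta_k^\delta=\int_\delta^\infty\big(\mathbf 1_{\eta_k>t}-\mathbf 1_{\eta_k<-t}\big)\,dt,$$

and the integrand vanishes for $t\ge K$. The definition of $\omega$ and Cauchy–Schwarz give

$$\frac{\|\mathbb E[Y(\eta_k-\eta_k^\delta)]\|}{\sqrt\lambda}\le\omega\int_\delta^\infty\sqrt{2\,\mathbb P(|\eta_k|>t)}\,dt\le\omega\sqrt{2K\,\mathbb E(|\eta_k|-\delta)_+}.$$

Taking $\delta=0$ and using $\|\eta\|_1\le2K$, we obtain

$$\|C\|_F\le2K\omega.\tag{11}$$

For $\delta>0$, (4) gives $(|\eta_k|-\delta)_+\le2(1+1/\delta)h(1+\eta_k)$. Applying (8) to the clipped part yields

$$\|C\|_F\le\sqrt{\mathbb E\|\eta^\delta\|^2}+2\omega\sqrt{K(1+1/\delta)\,\mathbb EH}.\tag{12}$$

**Proof of (i).** By (4), $\|\eta^\delta\|^2\le2(1+\delta)H$. With $\delta=(2K\omega^2)^{1/3}$, inequality (12) becomes $\|C\|_F^2\le2(1+\delta)^3\mathbb EH$. Lemma 3 and the bound $2a\,\mathbb EH+\mathbb EJ\le2R$ give

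$$\begin{aligned}\Phi&\le\big[2\bar a(1+\delta)^3\mathbb EH+\mathbb EJ\big]+4\,\mathbb EH+4\sqrt{\mathbb EH\,\mathbb EJ}\\&\le2R\Big[\frac{\bar a}a(1+\delta)^3+\frac2a+\sqrt{\frac2a}\Big].\end{aligned}$$

Dividing by $2gR$ and using $\bar a\ge a$ proves (3).

**Proof of (ii).** All constants below depend only on $K,a,\varepsilon$. Put $q=(1+\varepsilon)^{1/3}$.

By (5), the Hessian of $\kappa$ at $a\mathbf 1$ has eigenvalue $\psi_1(a)$ on $\mathcal T$. Its eigenvalue on $\mathbf 1$ is $\psi_1(a)-K\psi_1(Ka)$, which is positive by Lemma 1. Since $\eta=(K/s)P(\gamma-a\mathbf 1)$, Taylor's theorem gives

$$a^2\psi_1(a)\|\eta\|^2\le2q\kappa$$

on a small closed ball around $a\mathbf 1$. Outside this ball, $\kappa$ is bounded away from zero by monotonicity along rays.

Because $\|\eta^\delta\|^2\le\min(\|\eta\|^2,K\delta^2)$, we can fix $\delta>0$ such that $a^2\psi_1(a)\|\eta^\delta\|^2\le2q\kappa$ for every $\gamma$. Insert this and $\mathbb EH\le R/a$ into (12). For small enough $\omega$, every encoder satisfies

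$$\bar a\|C\|_F^2\le2gq^2R.\tag{13}$$

Let $R_1=(K-1)/(2g)$. By (10), there is $R_0\in(0,R_1)$ such that $R\le R_0$ implies $\lambda_{\min}(S)\ge1/q$. We distinguish three cases.

1. If $R\le R_0$, then (9) and (13) give $\Phi\le2g(1+\varepsilon)R$.
2. If $R\ge R_1$, then $\Phi\le K-1\le2gR$.
3. If $R_0<R<R_1$, then $\kappa\le2R_1$ with probability at least $1/2$. On this event, Lemma 1 bounds $H$ and $h(r)$, so $r$ and every $Km_k$ are bounded away from zero. Lemma 3 then gives $\lambda_{\min}(S)\ge c_1$ for a constant $c_1>0$. By (9) and (11), $\Phi\le4\bar aK^2\omega^2/c_1$. This is at most $2gR_0\le2gR$ for small enough $\omega$.

Equation (7) completes the proof. □

### A.4 Proof of Theorem 3

**The subspace.** Let $U$ be the set of clauses, and label the seven satisfying assignments of each clause by $[7]$. Let $\mathcal V_1\subseteq\mathbb R^{U\times[7]}$ consist of the vectors $x$ for which there are real numbers $t$ and $(t_v)$, indexed by the variables, such that

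$$\sum_ix(u,i)=t,\qquad \sum_{i:\ i\text{ sets }v\text{ true}}x(u,i)=t_v$$

for every clause $u$ and every variable $v$ of $u$. This subspace is nonzero, because at $t=t_v=0$ each clause imposes four equations on seven entries.

A vector $x\in\mathcal V_1^{\otimes n}$ has blocks $x_u\in\mathbb R^{[7]^n}$, indexed by $u\in U^n$.

**Lemma 4 (Tensoring spreads the blocks).** *If the formula is far from satisfiable, every $x\in\mathcal V_1^{\otimes n}$ satisfies*

$$\sum_u\|x_u\|_\infty^2\le\frac{324}{c_0n}\|x\|^2.$$

*Proof.* We first show that every $x\in\mathcal V_1$ has the following property:

$(*)$ In at least $c_0|U|$ blocks, the second-largest absolute entry is at least $|t|/12$.

This is trivial if $t=0$, so normalize $t=1$. Set $v$ true exactly when $t_v>1/2$. Suppose that block $u$ has second-largest absolute entry below $1/12$, and let $i$ label its largest one. The other six entries have total absolute value below $1/2$. Thus $t_v<1/2$ if $i$ sets $v$ false, and $1-t_v<1/2$ if $i$ sets $v$ true. Our assignment agrees with $i$ and satisfies $u$. It violates at least $c_0|U|$ clauses, which proves $(*)$.

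Now let $x\in\mathcal V_1^{\otimes n}$. A *$j$-line* in $[7]^n$ is a set of seven labels that agree outside coordinate $j$. Define

- $t_j(u)$, the largest absolute value of the sum of $x_u$ along a $j$-line;
- $\nu_j(u)$, the maximum over $j$-lines of the second-largest absolute entry of $x_u$ on the line.

Fixing all clauses and labels outside coordinate $j$ leaves a vector of $\mathcal V_1$. Hence $t_j(u)$ does not depend on $u_j$. Applying $(*)$ to a line that attains $t_j(u)$, and summing over the other clauses, gives

$$\sum_u\nu_j(u)^2\ge\frac{c_0}{144}\sum_ut_j(u)^2.$$

The $j$-line through the largest absolute entry of $x_u$ shows that $\|x_u\|_\infty\le t_j(u)+6\nu_j(u)$. Therefore, for each $j$,

$$\sum_u\|x_u\|_\infty^2\le\Big(\frac{12}{\sqrt{c_0}}+6\Big)^2\sum_u\nu_j(u)^2\le\frac{324}{c_0}\sum_u\nu_j(u)^2.\tag{14}$$

Fix $u$. For each $j$, join by an edge two labels on a common $j$-line at which $|x_u|\ge\nu_j(u)$. As in the standard proof of Bondy's (1972) theorem, these $n$ edges form a forest, since a cycle would change some coordinate exactly once. Root each tree, and assign to each edge its endpoint farther from the root. The assigned labels are distinct, so

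$$\sum_{j=1}^n\nu_j(u)^2\le\|x_u\|^2.$$

Summing (14) over $j$ proves the lemma. □

**The dataset.** For $1\le\ell\le L$, put

$$p_\ell=4^{-\ell},\qquad v_\ell=p_\ell(1-p_\ell),\qquad w=\Big(\sum_{\ell=1}^L1/v_\ell\Big)^{-1}.$$

Then $v_\ell\ge3v_{\ell+1}$ and $\frac9{16}4^{-L}\le w\le4^{-L}$.

Take $n=\lceil81L/(c_0v_L)\rceil$. Let $\mathcal V$ be the orthogonal direct sum of $K$ copies of $\mathcal V_1^{\otimes n}$, and let $\Pi$ be the orthogonal projector onto it. There are $M=K|U|^n$ blocks, and Lemma 4 holds for $\mathcal V$ by summation.

Generate $Y$ as follows.

1. Draw a block $u$ uniformly, and independently a level $\ell$ with probability $w/v_\ell$.
2. Draw independent Bernoulli$(p_\ell)$ bits $\xi_i$ for $i\in[7]^n$.
3. Let $X$ equal $\xi-p_\ell\mathbf 1$ on block $u$ and zero elsewhere. Set $Y=\Pi X$.

We have $\mathbb EX=0$ and $\mathbb E[XX^\top]=(Lw/M)I$. Hence $\Sigma=\lambda\Pi$, with $\lambda=Lw/M$.

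Each outcome has probability $1/M$ times a rational number that does not depend on the formula. By repeating outcomes, we represent $Y$ as a uniform draw from a list of length $O(M)$. The projector is rational and is computed by Gaussian elimination. Since $n$ is constant, the construction takes polynomial time.

**Proof of (i).** Let $x\in\mathcal V$ be a unit vector, and put $f=\langle x,Y\rangle=\langle x,X\rangle$. Each pair $(u,\ell)$ contributes $\lambda\|x_u\|^2/L$ to $\mathbb Ef^2$. We claim that

$$\tau\,\mathbb E(|f|-\tau)_+\le5\lambda/L\qquad\text{for all }\tau>0.\tag{15}$$

Call a block *peaked* if $\|x_u\|_\infty^2>v_L\|x_u\|^2$. By Lemma 4 and the choice of $n$, the peaked blocks have total squared norm at most $4/L$. Since $\tau(|f|-\tau)_+\le f^2/4$, they contribute at most $\lambda/L$ to (15).

Consider a nonzero block that is not peaked. Given $(u,\ell)$, the variable $f$ is a sum of independent centered terms, with variance $\tau_\ell^2=v_\ell\|x_u\|^2$. Its fourth moment is at most

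$$3\tau_\ell^4+v_\ell\|x_u\|_\infty^2\|x_u\|^2\le4\tau_\ell^4.$$

Using $(|f|-\tau)_+\le\min\{|f|,\,f^4/(4\tau^3)\}$, we get

$$\tau\,\mathbb E\big[(|f|-\tau)_+\mid u,\ell\big]\le\tau_\ell^2\min\Big\{\frac\tau{\tau_\ell},\frac{\tau_\ell^2}{\tau^2}\Big\}.$$

Since $\tau_\ell\ge\sqrt3\,\tau_{\ell+1}$, these minima sum over $\ell$ to at most $(1-3^{-1/2})^{-1}+3/2<4$. The block therefore contributes at most $4\lambda\|x_u\|^2/L$. Summing over blocks proves (15).

For any event $A$, (15) gives $\mathbb E[f\mathbf 1_A]\le\tau\mathbb P(A)+5\lambda/(L\tau)$. Optimizing $\tau$ bounds this by $\sqrt{20\lambda\mathbb P(A)/L}$. Since $\mathbb E[Y\mathbf 1_A]\in\mathcal V$, maximizing over $x$ gives $\omega^2\le20/L$.

**Proof of (ii).** A satisfying assignment gives a vector of $\mathcal V_1$ whose blocks are standard basis vectors. Its $n$-th tensor power has the same property. Let $x^{(k)}$ be the copy of this tensor in the $k$-th summand of $\mathcal V$, so that $\|x^{(k)}\|^2=M/K$.

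Set $A_k=\{\langle x^{(k)},Y\rangle>1/2\}$. This event occurs exactly when $u$ lies in the $k$-th copy and the bit marked by $x^{(k)}_u$ equals $1$. The events are therefore disjoint, and $\mathbb P(A_k)=\pi_L/K$ with

$$\pi_L=w\sum_\ell\frac1{1-p_\ell}\in[Lw,(L+1)w].$$

This gives the stated range of $\pi_L$. The vector $\mu_k$ lies in the $k$-th summand, so the $\mu_k$ are orthogonal. Finally, $\langle x^{(k)},\mu_k\rangle=Lw/K$, whence

$$\|\mu_k\|^2\ge\frac{(Lw/K)^2}{M/K}=\frac{\lambda Lw}K\ge\frac L{L+1}\lambda\,\mathbb P(A_k).\qquad\square$$

### A.5 Proofs of Theorem 1, Corollary 1 and Theorem 2

**An encoder for satisfiable formulas.** Fix $\gamma$, and put $\theta=\pi_L(Ka+1)$. On $A_k$, use the $k$-th cyclic shift of $\gamma$. Elsewhere, use the prior. This is a function of $Y$, because each $A_k$ is cut out by a halfspace. By Theorem 3(ii),

$$R=\pi_L\kappa(\gamma),\qquad \|C\|_F^2\ge\frac L{L+1}\pi_L\|\eta(\gamma)\|^2.$$

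Let $v\in\mathcal T$ be a unit vector. Jensen's inequality gives $\langle v,\zeta\rangle^2\le\bar aK^2\sum_kz_kv_k^2$. Conditionally on $\bigcup_kA_k$, the mean of $z$ is $\mathbf 1/K$, so the conditional second moment of $\langle v,\zeta\rangle$ is at most $Ka+1$. On the complement it equals $1$. Hence $V\preceq(1+\theta)I$. Using $\bar a\pi_L=\theta/K$ in (7), we obtain

$$\mathcal G(\rho\beta_c)\ge\frac\theta{K(K-1)}\Big[\frac L{L+1}\,\frac{\|\eta(\gamma)\|^2}{1+\theta}-\frac{2\rho\,\kappa(\gamma)}{a^2\psi_1(a)}\Big].\tag{16}$$

**Proof of Theorem 1.** Lemma 2 gives the bounds on $\rho_\star$. Part 1 follows from Theorem 2(1) of Doutsas and Figliuzzi (2026a), which provides a loss-decreasing perturbation of collapse whenever $\beta<\beta_c$.

For part 2, let $1<\rho_1\le\rho_2<\rho_\star$. Choose $\gamma$ whose ratio in (2) exceeds $\rho_2$. Since $\theta\to0$ as $L\to\infty$, we can fix $L$ such that both statements below hold.

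- If the formula is satisfiable, (16) gives $\mathcal G(\rho_2\beta_c)\ge c$, where $c>0$ does not depend on the formula.
- If it is far from satisfiable, Theorem 3(i) and Proposition 1(ii) give $\beta_g<\rho_1\beta_c$.

Taking $\rho_1=\rho_2=\rho$ proves part 2.

For part 3, (8) and (2) give $\bar a\|C\|_F^2\le\bar a\,\mathbb E\|\eta\|^2\le2g\rho_\star R$. By Lemma 3 and $1/g\le a\psi_1(a)$,

$$\frac{\Phi}{2gR}\le\rho_\star+\frac{1+2/a}{g}\le\rho_\star+(a+2)\psi_1(a).$$

Equation (7) finishes the proof. □

**Proof of Corollary 1.** Parts 1 and 3 give the guarantee for $\beta_c$. Given $1\le F<\rho_\star$, choose $\rho_1,\rho_2$ above with $\rho_2/\rho_1>F$. An approximation with ratio $F$ is at least $\rho_2\beta_c/F$ in the satisfiable case and below $\rho_1\beta_c$ in the other. The reduction knows the rational number $\lambda$, so comparing $\widehat\beta/\lambda$ with a fixed rational constant separates the cases. □

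**Proof of Theorem 2.** Put $t=8/\varepsilon$. In both regimes we may assume that $Ka$ is as large as needed. Let $L$ be the largest integer with $\theta=\pi_L(Ka+1)\ge t$. The range of $\pi_L$ gives $\pi_L\le16\pi_{L+1}$ and $\pi_{L+1}\ge4^{-L-1}$. By maximality of $L$,

$$t\le\theta\le16t,\qquad L\ge\log_4(Ka/t)-1.$$

In particular, we may assume $L\ge t$.

Suppose the formula is satisfiable. Substituting (6) into (16) gives

$$\mathcal G(\rho\beta_c)\ge\frac L{L+1}\Big(\frac t{1+t}\Big)^2\frac\theta{1+\theta}-\frac{2\rho t\theta}{K-1}\ge1-\frac4t-\frac{32\rho t^2}{K-1}\ge1-\varepsilon.$$

Suppose it is far from satisfiable, so that $\omega^2\le20/L$. In regime 1, the right side of (3) tends to $1<\rho$ as $a\to\infty$. In regime 2, we have $L\ge\frac12\log K$ for large $K$, so the right side of (3) is at most

$$(80+o(1))\,a\psi_1(a)\frac K{\log K}<\rho.$$

In both regimes $\beta_g<\rho\beta_c$, and collapse is strictly optimal. □

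### A.6 A consequence for QP-Ratio

Given a matrix $(Q_{ij})$, QP-Ratio asks for the maximum of $\sum_{i\ne j}Q_{ij}x_ix_j/\|x\|^2$ over nonzero $x\in\{-1,0,1\}^N$.

**Corollary 2.** *QP-Ratio is NP-hard to approximate within any constant factor.*

*Proof.* Take the dataset of Theorem 3 and set $Q_{ij}=\langle y_i,y_j\rangle/(N\lambda)$. We have $\|y_i\|^2\le7^n$ and $\lambda=Lw/M$. Repeating the list a constant number of times therefore ensures $0\le Q_{ii}\le1/4$, and does not affect the proof of Theorem 3.

If the formula is satisfiable, $x=\mathbf 1_{A_1}$ has value at least $L/(L+1)-1/4\ge1/4$. If it is far from satisfiable, write $x=\mathbf 1_A-\mathbf 1_{A'}$ with $A,A'$ disjoint. Then

$$\sum_{i\ne j}Q_{ij}x_ix_j\le x^\top Qx\le\omega^2\big(\sqrt{|A|}+\sqrt{|A'|}\big)^2\le\frac{40}L\|x\|^2.$$

Since $L$ is arbitrary, the claim follows. □
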